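# Guaranteed Decomposition Bounds for Influence Diagrams and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence diagrams (IDs) describe sequential decision problems under uncertainty. Under perfect recall, exact algorithms for the maximum expected utility (MEU) are exponential in a constrained width that can be large even when the graph is a tree, so decomposition schemes settle for upper bounds of unknown quality. We ask which graph structures allow bounds with a guarantee. We first show that tree structure allows none. On polytrees with binary variables and one utility function, it is PSPACE-complete to tell whether the MEU is exponentially close to 0 or to 1, and it is NP-hard with two stages. Under the exponential time hypothesis, even constant pseudo-tree height allows no approximation scheme. We then present a polynomial-time approximation scheme for fixed-horizon IDs whose constrained width becomes bounded after deleting a small cutset, which may be hidden from the decision maker. The scheme exponentiates the utilities and propagates Hölder sums for many weight vectors at once. Finally, we show that none of its restrictions can be dropped.

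## Introduction

An influence diagram (Howard and Matheson 1981) specifies the uncertain quantities, the choices, and the utilities of a decision maker (DM). Under perfect recall, variable elimination must respect the order in which the DM observes and acts (Jensen, Jensen, and Dittmer 1994; Dechter 2000; Pralet, Schiex, and Verfaillie 2006). Its cost is therefore governed by a constrained width, which one hidden variable can make linear in the size of the model.

Decomposition bounds avoid this cost by passing messages between small clusters (Lee, Ihler, and Dechter 2018). Our starting point is the work of Lee, Marinescu, and Dechter (2021). They split an ID into submodels, exponentiate the utilities, and apply marginal MAP (MMAP) bounds based on Hölder's inequality (Liu and Ihler 2011). Their bounds are much tighter in experiments than earlier ones, but carry no accuracy guarantee. This raises the question of when an efficient scheme can have one.

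For neighboring tasks, bounded treewidth is enough. MMAP is inapproximable on polytrees with large domains (Park and Darwiche 2004), but it has a fully polynomial-time approximation scheme (FPTAS) when treewidth and domains are both bounded (de Campos 2011). The same holds for limited memory influence diagrams (LIMIDs) (Mauá, de Campos, and Zaffalon 2012). That result counts every informational arc in the treewidth, so it does not cover a DM who remembers a long history.

Known lower bounds do not settle the question. Krause and Guestrin (2009) proved hardness of exact value of information problems on naive Bayes models and polytrees. Condon et al. (1997) proved PSPACE-hardness of approximating stochastic games on unrestricted graphs. Quantified Boolean formulas are PSPACE-complete at some constant width (Atserias and Oliva 2014), but separating certain success from possible failure gives no constant additive gap. With boundedly many alternations, those formulas are tractable (Chen 2004).

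**Contribution:** We show that no nontrivial bound on the MEU can be guaranteed on binary polytrees unless P = PSPACE (Theorem 1). The same drawing can have an FPTAS as a LIMID and be PSPACE-hard to approximate under perfect recall. Constant pseudo-tree height does not restore an approximation scheme (Theorem 2). On the positive side, we turn exponentiated utilities and Hölder weights into arbitrarily tight two-sided bounds for a class of unbounded constrained width (Theorem 3), and show that each restriction defining the class is needed (Theorem 4).

## Background

### Influence Diagrams

An ID $\mathcal M=\langle\mathbf X,\mathbf D,\mathbf P,\mathbf U,\mathcal O\rangle$ has chance variables $\mathbf X$, decision variables $\mathbf D$, conditional probability tables $\mathbf P$, utility tables $\mathbf U$, and a temporal order
$$\mathcal O:\quad \mathbf I_0\prec\mathbf D_1\prec\mathbf I_1\prec\dots\prec\mathbf D_T\prec\mathbf I_T .$$
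The DM observes $\mathbf I_{t-1}$ just before choosing $\mathbf D_t$ and forgets nothing. The variables in $\mathbf I_T$ are hidden, and $T$ is the horizon. The *causal graph* is the DAG on $\mathbf X\cup\mathbf D$ without informational arcs. No descendant of a decision may precede it in $\mathcal O$. Then
$$\mathrm{MEU}=\sum_{\mathbf I_0}\max_{\mathbf D_1}\cdots\max_{\mathbf D_T}\sum_{\mathbf I_T}\Big(\prod_{P\in\mathbf P}P\Big)\Big(\sum_{U\in\mathbf U}U\Big).\tag{1}$$

All tables are rational. We shift and scale the utilities so that $U\ge0$ and $\sum_U\max U\le1$. Thus $\mathrm{MEU}\in[0,1]$, and all errors are additive. We write $n$ for the number of variables, $d$ for the largest domain size, and $N$ for the input length.

### Graph Parameters

The primal graph joins two variables when they occur in a common table. An elimination order is *constrained* if it removes the sets of $\mathcal O$ from last to first. Removing a variable connects its remaining neighbors, and the *width* is the largest number of such neighbors.

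A *pseudo-tree* is a rooted tree on the variables in which every primal edge joins a node to an ancestor. The *height* of an ID, also called its treedepth, is the least number of levels of a pseudo-tree.

**Definition 1.** *An ID is a binary polytree if all variables are binary with at most two parents, the undirected causal graph is a tree, and the only utility is the value of a hidden variable $W\in\{0,1\}$, called the output.*

Its primal graph has treewidth at most two. We use the exponential time hypothesis (ETH) in the form that 3SAT with $m$ clauses has no $2^{o(m)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001).

## Hardness of Bounds on Polytrees

**Theorem 1.** *For binary polytrees, it is PSPACE-complete to distinguish $\mathrm{MEU}\ge1-2^{-n^{1/3}}$ from $\mathrm{MEU}\le2^{-n^{1/3}}$. The problem is NP-hard for $T=2$.*

We first show that one binary decision in a naive Bayes model can express the interactions of an arbitrary formula, at an inverse polynomial scale. We then amplify the gap.

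### A Hard Naive Bayes Submodel

Fix a 3-CNF formula with $m$ clauses and $r\ge3$ variables. Let $F(x)$ count the clauses satisfied by $x\in\{\pm1\}^r$.

**Lemma 1** (Encoding by an Absolute Value). *In polynomial time we can compute independent two-valued random variables $Y_1,\dots,Y_s$ of mean zero and rationals $c$, $A$, and $0<B\le1/m$ with the following properties. Put $x_j=1$ for $j>r$ and $Z_x=c+\sum_jx_jY_j$. Then, for all $x$,*
$$\big|\,\mathbb E|Z_x|-A-B\,F(x)\big|\le B/24 .$$
*Both $1/B$ and $K=1+|c|+\sum_j\max|Y_j|$ are polynomially bounded.*

*Proof.* Choose positive integers $u_1,\dots,u_r$ so that the sums $\sum_ie_iu_i$ are distinct over all $e\in\{0,\pm1\}^r$ with at most three nonzero entries. A greedy choice excludes $O(r^6)$ values at each step, so $u=\sum_iu_i$ is polynomially bounded.

Put $M=2u+2mr^4$, $p=1/M$, and $R=Mu$. For independent Bernoulli($p$) variables $\xi_i$, let
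$$Y_i=u_i(M\xi_i-1),\qquad S=\sum_{i\le r}x_iY_i .$$
Then $S$ is an integer in $[-R,R]$, and the integer nearest to $S/M$ is $\sum_ix_iu_i\xi_i$. Neither $\mathbb ES=0$ nor $\mathbb ES^2$ depends on $x$.

Assign each clause to a triple $I$ of indices containing its variables, so that $F(x)=\sum_IF_I(x_I)$. Define $\psi:\mathbb Z\to[0,1]$ by $\psi(t)=F_I(e)/m$ if $|t/M-\sum_{i\in I}e_iu_i|<1/2$ for a triple $I$ and $e\in\{\pm1\}^I$, and by $\psi(t)=0$ otherwise.

Let $\beta=p^3(1-p)^{r-3}/m\ge p^3/(2m)$. Outcomes with fewer than three nonzero $\xi_i$ contribute nothing to $\mathbb E\psi(S)$. Those with exactly three contribute $\beta F(x)$. The others have probability at most $r^4p^4/24\le\beta/24$. Hence
$$|\mathbb E\psi(S)-\beta F(x)|\le\beta/24.\tag{2}$$

Next, put $\varphi(t)=t^2+\psi(t)$ and $\Delta_\tau=\varphi(\tau+1)-2\varphi(\tau)+\varphi(\tau-1)\in[0,4]$ for integers $|\tau|\le R$. The functions $\sum_\tau\Delta_\tau|t-\tau|$ and $2\varphi(t)$ have equal second differences on $[-R,R]$, so they differ there by an affine function. Therefore
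$$\sum_\tau\Delta_\tau\,\mathbb E|S-\tau|=2\,\mathbb E\psi(S)+\text{a term independent of }x.\tag{3}$$

Let $\xi'_\tau$ be further independent Bernoulli variables with odds $\eta\Delta_\tau$, where $\eta=1/(8R+4)$. The odds sum to at most one, so all these variables vanish with probability $q\ge1/e$. Define
$$Z_x=3R+S-\sum_\tau(3R+\tau)\xi'_\tau .$$
Centering the terms of the last sum gives the remaining $Y_j$ and the constant $c$.

If no $\xi'_\tau$ equals one, then $Z_x\ge0$. If at least two do, then $Z_x\le0$. In both cases the conditional mean of $|Z_x|$ is independent of $x$. With probability $q\eta\Delta_\tau$, only $\xi'_\tau$ equals one, and then $Z_x=S-\tau$. By Eq. (3),
$$\mathbb E|Z_x|=A+2q\eta\,\mathbb E\psi(S)$$
for a constant $A$. Eq. (2) gives the claim with $B=2q\eta\beta$. To compute $A$, evaluate both expectations at one $x$ by convolution over a polynomial range of integers. □

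**Proposition 1.** *For every language in PSPACE, an input can be mapped in polynomial time to a binary polytree of height at most 3, a threshold $a\in[0.49,0.52]$, and an inverse polynomial $\gamma>0$. Members have $\mathrm{MEU}\ge a+\gamma$, and nonmembers have $\mathrm{MEU}\le a-\gamma$. For 3SAT, the horizon is 2.*

*Proof.* The language has a public-coin interactive proof whose optimal acceptance probability is at least $3/4$ for members and at most $1/4$ otherwise (Shamir 1992). Make the coins observed variables and the prover's bits decisions, in the order of the protocol. Append one decision for each gate of the verifier's circuit, and call all these variables $x$.

Write the usual gate clauses and one clause asserting acceptance. The best gate values give $F=m$ on accepting transcripts and $F=m-1$ on the others. So the optimal $\mathbb EF$ is at least $m-1/4$ for members and at most $m-3/4$ otherwise. For 3SAT, the same holds with the given formula and all of $x$ chosen in the first stage.

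Apply Lemma 1, and let $\mu_j$ be the law of $Y_j$. Choose an inverse polynomial $\lambda$ with $\lambda K\le1/100$ and $\lambda^2K^3\le B/24$. Introduce a hidden $H\in\{\pm1\}$ and binary observations $O_j$ with
$$P(h)=\tfrac12(1+h\lambda c),\qquad P(o_j\mid h,x_j)=\mu_j(o_j)(1+h\lambda x_jo_j).$$
These are distributions because $\mathbb EY_j=0$. Once $x$ is determined, the DM sees all $O_j$ and makes a guess $\hat H$. The output is $W=\mathbb I(\hat H=H)$. This is a binary polytree, and deleting $H$ leaves components of at most two variables.

Given $x$, the best guess succeeds with probability
$$V(x)=\tfrac12+\tfrac12\sum_o\big|P(+1,o\mid x)-P(-1,o\mid x)\big|.$$
Divided by $\prod_j\mu_j(o_j)$, the difference is the odd part in $\lambda$ of $(1+\lambda c)\prod_j(1+\lambda x_jo_j)$. This is within $\sinh(\lambda K)-\lambda K\le(\lambda K)^3$ of $\lambda(c+\sum_jx_jo_j)$. With $a_0=(1+\lambda A)/2$ and $b=\lambda B/2$, we obtain
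$$|V(x)-a_0-bF(x)|\le b/12 .$$
Take $a=a_0+b(m-1/2)$ and $\gamma=b/6$. The range of $a$ follows from $V(x)\in[0.5,0.51]$ and $|a-V(x)|\le bm\le0.005$. □

### Combining Submodels

**Lemma 2** (Monotone Combination). *Interleave, in any way, the temporal orders of disjoint binary polytrees with outputs $W_i$ and MEUs $v_i$. If $f$ is nondecreasing and $\bar f$ is its multilinear extension, then the optimal value of $\mathbb Ef(W_1,W_2,\dots)$ is $\bar f(v_1,v_2,\dots)$.*

*Proof.* Let $v_i(h_i)$ be the optimal conditional value of diagram $i$ at its own history $h_i$. We show by backward induction that the joint conditional value is $\bar f(v_1(h_1),v_2(h_2),\dots)$. At the end, the outputs are conditionally independent. An observation in diagram $i$ has a law depending only on $h_i$, and $\bar f$ is affine in coordinate $i$. At a decision in diagram $i$, maximizing $v_i$ is optimal because $\bar f$ is nondecreasing. □

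*Proof of Theorem 1.* Eq. (1) can be evaluated depth first in polynomial space. For hardness, we apply the amplifier of Valiant (1984) to Proposition 1.

Let $v_0=(\sqrt5-1)/2$. Add a new output that equals one if $W=1$, and with probability $\zeta$ otherwise. This maps the MEU $v$ to $\zeta+(1-\zeta)v$. Choose a rational $\zeta$ within $\gamma/6$ of $(v_0-a)/(1-a)<1/3$. The two cases now lie on opposite sides of $v_0$, at distance at least $\gamma/2$.

A round takes four copies and gives them the output $(W_1\wedge W_2)\vee(W_3\wedge W_4)$. The result is a binary polytree, and running the copies in lockstep preserves $T$. By Lemma 2, its MEU is $g(v)=1-(1-v^2)^2$. Since
$$g(v)-v=v(1-v)(v+1+v_0)(v-v_0),$$
a round multiplies $v-v_0$ by at least $1.1$ while $v\in[1/8,7/8]$. After $O(\log(1/\gamma))$ rounds, the distance $\delta$ to the correct endpoint is at most $1/8$, and the number $n_1$ of variables is polynomial.

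Each further round replaces $4\delta$ by at most $(4\delta)^2$. Take the least $j$ with $2^j\ge n_1+1$ and perform $j$ more rounds. Then $\delta\le2^{-2^j}$ and $n<4^j(n_1+1)\le8^j$, as required. □

The horizon 2 is the smallest possible unless NP $\subseteq$ BPP. For $T=1$, we can sample $\mathbf I_0$, solve each resulting MMAP problem by the FPTAS of de Campos (2011), and average.

**Corollary 1.** *Consider any valid upper bound that can be evaluated in polynomial time from the ID and polynomially many parameter bits. Unless NP = PSPACE, there are binary polytrees with $\mathrm{MEU}\le2^{-n^{1/3}}$ on which every choice of parameters gives a bound of at least $1-2^{-n^{1/3}}$.*

*Proof.* Otherwise the parameters would be NP certificates for the low case of Theorem 1. □

This covers decomposition bounds with logarithmic cluster size, even when the best clusters, weights, and cost-shifting functions are supplied for free.

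**Corollary 2.** *Approximating the MEU within any constant below $1/2$ is PSPACE-hard for binary IDs whose conventional drawing has bounded treewidth. Here the drawing includes the arcs for immediate observations and a path through all decisions, and omits the implied no-forgetting arcs.*

*Proof.* Play the copies from Proposition 1 one after another, from left to right in the amplifier tree. After each observation, insert a dummy decision that sees it, and join consecutive decisions.

In one copy, set aside $H$, $\hat H$, $W$, and the last decision before $O_1$. Number $x$ in temporal order, and give index $j$ to $x_j$, $O_j$, and their dummies. Every remaining edge of the moral graph joins indices differing by at most one. So a copy has bounded treewidth, and it meets the rest of the graph in boundedly many vertices. The copies are connected by a tree and a path through its leaves in order, which together have treewidth at most three. □

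Read as LIMIDs, these drawings have an FPTAS (Mauá, de Campos, and Zaffalon 2012).

### Polytrees of Bounded Height

The amplifier above has logarithmic depth. At constant height, each variable has boundedly many ancestors, so the amplification has to be done by the DM's own inference.

**Theorem 2.** *Assume ETH. For every integer $q\ge1$ there is an $h$ such that, for every fixed $\varepsilon\in(0,1/4)$, no algorithm running in time $2^{O(\log^qN)}$ distinguishes $\mathrm{MEU}\ge1-\varepsilon$ from $\mathrm{MEU}\le1/2+\varepsilon$ on binary polytrees of height and horizon at most $h$.*

The construction is inspired by the detection of sparse mixtures (Donoho and Jin 2004). Let $\Phi$ be the standard normal distribution function.

**Lemma 3** (Amplification by Inference). *Let $k\ge2$ be an integer and $a\in[0,1]$ a rational. From a binary polytree with MEU $v$, we can construct one that is $2^{O(k)}$ times larger, has at most five more levels and one more stage, and has MEU $\Gamma(v)$. The function $\Gamma$ is nondecreasing, and*
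$$\Gamma(v)=\Phi(z)+O\big(2^{-k}(1+1/z)\big),\qquad z=\Big(\frac{1+v}{1+a}\Big)^{k/2}.$$

*Proof.* Put $\rho=4^{-k}$ and $J=\lceil\rho^{-2}(1+a)^{-k}\rceil$. Create a hidden uniform $H\in\{\pm1\}$ and $J$ groups. Group $i$ contains:

1. a hidden Bernoulli($\rho$) variable $S_i$;
2. a signal $E_i$ that equals $H$ if $S_i=1$ and is a fair sign otherwise;
3. $k$ copies of the given diagram, with outputs $W_{ij}$;
4. signals $O_{ij}$ that are fair bits if $W_{ij}=1$ and $S_i=0$, and equal one otherwise.

The copies run in lockstep. The DM then observes all $W_{ij},O_{ij},E_i$ and guesses $H$. The new output indicates a correct guess. This is a binary polytree. For a pseudo-tree, put $H$, the guess, and the output on a path. Place each $S_i$ below this path, $E_i$ and the $O_{ij}$ below $S_i$, and copy $ij$ below $O_{ij}$.

Given the $W_{ij}$, the optimal success probability is nondecreasing in each of them, since the DM can overwrite $O_{ij}$ by one. By Lemma 2, the MEU is the success probability $\Gamma(v)$ for independent Bernoulli($v$) variables $W_{ij}$, and $\Gamma$ is nondecreasing.

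Let $\pi_i$ be the posterior probability of $S_i=1$ given the $W_{ij}$ and $O_{ij}$. It is zero if some $O_{ij}=0$. Otherwise, with $t=\sum_jW_{ij}$,
$$\pi_i=\frac{\rho2^t}{1-\rho+\rho2^t}=\rho2^t(1+O(2^{-k})),\qquad \pi_i\le2^{-k}.$$
Since $\mathbb E2^t=(1+v)^k$, we have
$$\sigma^2:=\mathbb E\pi_i^2=\mathbb E[\pi_iS_i]=\rho^2(1+v)^k(1+O(2^{-k})).$$
Thus $\sigma\sqrt J=z(1+O(2^{-k}))$.

Given $\pi_i$, the signal $E_i$ equals $H$ with probability $(1+\pi_i)/2$. The optimal guess is therefore the sign of $\sum_iE_i\operatorname{artanh}\pi_i$. The variables $HE_i\operatorname{artanh}\pi_i$ are i.i.d. and have magnitude $O(2^{-k})$. Their mean and variance are both $\sigma^2(1+O(4^{-k}))$.

By the Berry–Esseen theorem (Feller 1971), the distribution function of their standardized sum is uniformly within $O(2^{-k}/(\sigma\sqrt J))$ of $\Phi$. The estimate follows because $z\Phi'(z)$ is bounded. □

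*Proof of Theorem 2.* Apply Proposition 1 to a 3SAT formula with $m$ clauses, where $m$ is large, and put $k=\lceil m^{1/(q+1)}\rceil$. Given a threshold $a$ and a gap $\gamma$, lower $\gamma$ to $\min(\gamma,1/k)$ and apply Lemma 3. The values of $z$ at $v=a\pm\gamma$ satisfy
$$z_+\ge1+k\gamma/4,\qquad 1/2\le z_-\le1-k\gamma/8 .$$
We have $\Phi'>1/6$ on $[0,5/4]$ and $2^{-k}=o(\gamma)$. So the new diagram has gap $k\gamma/50$ around a rational threshold within $2^{-k}$ of $\Phi(1)$. After $O(q)$ applications, the gap is $1/50$.

Apply the lemma once more with $\gamma=b/k$ for a large constant $b$. Now $z_+\ge1+b/4$ and $e^{-b}\le z_-\le e^{-b/4}$, which gives the stated gap. The height and horizon are $O(q)$, and the construction takes time $2^{O(k)}$. The assumed algorithm would decide 3SAT in time $2^{O(k^q)}=2^{o(m)}$. □

## Cutset Decomposition Bounds

Theorem 2 uses several nested levels of hidden variables. We now show that one level can be handled.

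**Definition 2.** *A $(\kappa,w)$-cutset is a set $\mathbf C$ of variables with at most $\kappa$ joint values, together with a constrained elimination order of width at most $w$ for the primal graph with $\mathbf C$ deleted.*

The cutset may contain hidden, observed, and decision variables. Ordinary cutset conditioning does not compute the MEU here, because conditioning on a hidden variable reveals it to the DM.

**Theorem 3.** *For every fixed $\kappa$, $T$, and $\varepsilon>0$, there is a deterministic algorithm that takes an ID of horizon $T$ with a $(\kappa,w)$-cutset and returns upper and lower bounds on the MEU that differ by at most $\varepsilon$. It runs in time $d^{w+1}N^{O(1)}$, where the exponent depends only on $\kappa,T,\varepsilon$. The decisions of an $\varepsilon$-optimal strategy can be computed within the same time.*

**Example 1.** *Consider many machines that are inspected and repaired for $T$ steps. They evolve independently given a hidden fault mode that affects all their sensors. The constrained width grows linearly with the number of machines. Deleting the fault mode leaves width $O(T)$, so Theorem 3 applies.*

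### Hölder Messages

Let $\Theta$ be the set of joint values of $\mathbf C$. Split each set in $\mathcal O$ into a block inside $\mathbf C$ and a block outside it. We eliminate the blocks from last to first. Let $Q(c,x)$ be the exact intermediate function in Eq. (1), where $c$ assigns the remaining cutset variables and $x$ assigns the other remaining variables. Products and exponentials of vectors are coordinatewise.

**Definition 3.** *A Hölder message consists of tables $f$ and a decoder $\Psi$ such that:*

1. *The scope of each table is a clique of the current elimination graph, from which $\mathbf C$ has been deleted. Each entry holds a likelihood vector $\ell_f\in\mathbb Q_+^\Theta$ and a feature vector $a_f\in[0,1]^k$. We write $L=\prod_f\ell_f$ and $A=\prod_fa_f$.*
2. *$L_\theta(x)$ is the probability of the chance values in $x$ when the decisions are set as in $x$ and $\mathbf C$ is set to $\theta$ by intervention.*
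3. *$\Psi(c,L,A)$ is continuous in $(L,A)$, and $\Psi(c,tL,A)=t\Psi(c,L,A)$ for $t\ge0$.*

*The message has error $\eta$ if $|Q-\Psi(c,L,A)|\le\eta\|L\|_1$ for all $c,x$.*

In the initial message, $L_\theta$ is the product of the probability tables of the variables outside $\mathbf C$, with $\theta$ substituted. The feature $A_{\theta,1}$ is the corresponding product for the chance variables in $\mathbf C$, and $A_{\theta,2}=\prod_Ue^{-U}$. Each input table supplies one factor, padded with ones. The decoder
$$\Psi(\theta,L,A)=L_\theta\,A_{\theta,1}\min(1,-\ln A_{\theta,2})\tag{4}$$
has error zero.

**Proposition 2.** *For every $\eta>0$, a block outside $\mathbf C$ can be eliminated from a Hölder message while adding at most $\eta$ to its error. The new decoder and feature dimension depend only on the old decoder, on $\eta$, and on whether the block is summed or maximized. The tables are computed in time $d^{w+1}N^{O(1)}$, and their number does not increase.*

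Link two tables if they share a variable of the block, and call the connected components *groups*. A group $g$ has block variables $\mathbf B_g$ and other variables $\partial g$. Eliminating the block makes $\partial g$ a clique. We replace each group by one table with scope $\partial g$.

### Eliminating Chance Variables

For a probability vector $\alpha$ on $\Theta$, write $L^\alpha=\prod_\theta L_\theta^{\alpha_\theta}$, with $0^0=1$. Define $A^\beta$ similarly for $\beta\in\mathbb N^k$. The next lemma restates the classical fact that the Hellinger transform determines a statistical experiment (Torgersen 1991). Li and Deshpande (2011) used a related expansion into exponentials for nonadaptive stochastic optimization.

**Lemma 4** (Density of Hölder Monomials). *Every decoder is within $\eta\|L\|_1$ of a finite sum $\sum_{\alpha,\beta}b_{\alpha\beta}(c)L^\alpha A^\beta$ with rational probability vectors $\alpha$.*

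*Proof.* By homogeneity, we may restrict $L$ to the simplex. By the Stone–Weierstrass theorem, it suffices to show that the functions $L^\alpha$ span a dense subspace of the continuous functions on the simplex.

Otherwise, a nonzero finite signed measure $\mu$ annihilates them. Choose a maximal $J\subseteq\Theta$ for which $\mu$ is nonzero on the open face with support $J$. For $\alpha$ with support $J$, only this face contributes to $\int L^\alpha d\mu=0$. By continuity, this holds for irrational $\alpha$ as well.

If $|J|=1$, we have a contradiction. Otherwise, fix $\theta_0\in J$ and use the coordinates $y_\theta=\ln(L_\theta/L_{\theta_0})$ for $\theta\in J\setminus\{\theta_0\}$. Then $L^\alpha=L_{\theta_0}e^{\alpha\cdot y}$. The Laplace transform of $L_{\theta_0}d\mu$ converges absolutely and vanishes on an open set. Hence this measure is zero, again a contradiction. □

*Proof of Proposition 2, chance blocks.* Apply Lemma 4. For each group and each pair $(\alpha,\beta)$ in the sum, put
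$$\ell'_g=\sum_{\mathbf B_g}\prod_{f\in g}\ell_f,\qquad a'_{g,\alpha\beta}=\frac{\sum_{\mathbf B_g}\prod_{f\in g}\ell_f^\alpha a_f^\beta}{(\ell'_g)^\alpha},\tag{5}$$
with $0/0=0$. By Hölder's inequality, the numerator is at most the denominator, so $a'_{g,\alpha\beta}\in[0,1]$.

The sum of $L^\alpha A^\beta$ over the block is exactly $(L')^\alpha A'_{\alpha\beta}$. We therefore take
$$\Psi'(c,L',A')=\sum_{\alpha,\beta}b_{\alpha\beta}(c)(L')^\alpha A'_{\alpha\beta}.$$
The error bound follows because the sum of $\|L\|_1$ over the block is $\|L'\|_1$. The sums in Eq. (5) are computed by variable elimination along the given order. □

### Eliminating Decision Variables

In logarithmic coordinates, each group offers a set of feature vectors, and the DM chooses a point of their Minkowski sum. We need to summarize each set by finitely many additive statistics. Signatures of individual actions are familiar in stochastic optimization (Fu, Li, and Xu 2018). Here a signature must represent a whole set of choices, with an error independent of the number of sets.

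Write $[y]=\min(y,K)$ coordinatewise, and measure distances in the maximum norm.

**Lemma 5** (Signatures of Minkowski Sums). *For positive integers $k,K$ and $\delta\in(0,1)$, there are $k'$, $\delta'>0$, and a polynomial-time map $\sigma$ from finite nonempty sets of rational points in $[0,K]^k$ to $\mathbb Q_+^{k'}$ with the following property. If two finite families satisfy*
$$\big\|e^{-\sum_i\sigma(\mathcal A_i)}-e^{-\sum_j\sigma(\mathcal A'_j)}\big\|_\infty\le\delta',$$
*then $[\sum_i\mathcal A_i]$ and $[\sum_j\mathcal A'_j]$ have Hausdorff distance at most $\delta$.*

*Proof.* Choose $\tau\le\delta/(4k)$ with $1/\tau$ an integer, and put $M=kK/\tau$. Choose $\nu>0$ with $\tau/\nu$ an integer and $k\nu(M+K)\le\delta/8$. Write $\hat y=\min(y,\tau)$. For a set $J$ of coordinates, call $y$ *$J$-small* if $y_l<\tau$ for all $l\in J$.

*The statistics.* The *type* of a set is the collection of cells $\prod_l[t_l\nu,(t_l+1)\nu)$, with integer $t_l$, that it meets. For each $J$ and each $\lambda\in(\nu\mathbb Z\cap[-1,1])^k$, let
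$$h_{J,\lambda}(\mathcal A)=\max\{\lambda\cdot\hat y: y\in\mathcal A\text{ is }J\text{-small}\},$$
or zero if there is no such point. Then $|h_{J,\lambda}|\le k\tau$, and its values on sets of the same type differ by at most $k\nu$.

Let $\sigma$ list the indicator of every type and the positive and negative parts of every $h_{J,\lambda}$. Choose $\delta'$ so small that, for each statistic, the totals in the two families either differ by at most $\delta/8$ or both exceed $M+5k^2K$.

*Matching the large choices.* Fix $y_i\in\mathcal A_i$, and put $s=\sum_iy_i$ and $J=\{l:s_l<K\}$. For each coordinate $l$, mark all indices $i$ with $y_{il}\ge\tau$, or only $K/\tau$ of them if there are more. At most $M$ indices are marked, and every unmarked $y_i$ is $J$-small. Put
$$u=\sum_{\text{marked}}y_i,\qquad v=\Big[\sum_{\text{unmarked}}\hat y_i\Big].$$
Then $u_l+v_l=s_l$ on $J$, and $u_l+v_l\ge K$ off $J$.

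For each type, the counts in the two families are equal or both exceed $M$. So we can mark sets of the same types in the second family and choose points from them whose sum is within $M\nu$ of $u$. Every type occurring among its unmarked sets also occurs among the unmarked sets of the first family. Hence each unmarked $\mathcal A'_j$ has a $J$-small point. Put
$$\mathcal B_j=\{\hat y:y\in\mathcal A'_j\text{ is }J\text{-small}\},\qquad \mathcal P=\sum_{\text{unmarked}}\operatorname{conv}\mathcal B_j .$$

*Matching the small choices.* We claim that some $v'\in\mathcal P$ has $|v'_l-v_l|\le\delta/2$ on $J$ and $v'_l\ge v_l-\delta/2$ off $J$.

If not, separation gives $\lambda^*$, nonnegative off $J$, with $\|\lambda^*\|_1=1$ and $\max_{p\in\mathcal P}\lambda^*\cdot p<\lambda^*\cdot v-\delta/2$. Round $\lambda^*$ down to a grid vector $\lambda$, and write $h=h_{J,\lambda}$. Since $\mathcal P$ lies in the nonnegative orthant,
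$$\sum_{\text{unmarked}}h(\mathcal A'_j)<\lambda\cdot v-\delta/2+kK\nu.\tag{6}$$

In the first family, $\sum_{\text{unmarked}}h(\mathcal A_i)\ge\lambda\cdot v$. The negative parts of $h$ total at most $\sum_{l\in J}s_l\le kK$ over its unmarked sets, and at most $Mk\tau=k^2K$ over its marked sets. So the negative totals of the two families agree within $\delta/8$.

If the positive totals also agree within $\delta/8$, the left side of Eq. (6) is at least $\lambda\cdot v-\delta/4-Mk\nu$. Otherwise, it is at least
$$(M+5k^2K)-(2k^2K+1)-k^2K\ge kK\ge\lambda\cdot v .$$
Both cases contradict Eq. (6), which proves the claim.

By the Shapley–Folkman lemma (Starr 1969), $v'$ is a sum of points of the sets $\operatorname{conv}\mathcal B_j$, all but at most $k$ of which lie in $\mathcal B_j$. Replacing the exceptions changes the sum by at most $k\tau$. Undoing the truncation at $\tau$ changes nothing on $J$ and only increases the other coordinates.

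Together with the marked points, we obtain $s'\in\sum_j\mathcal A'_j$ with
$$\|[s']-[s]\|_\infty\le\delta/2+k\tau+M\nu\le\delta .$$
The other direction is symmetric. □

*Proof of Proposition 2, decision blocks.* No remaining chance variable descends from the block, so $L$ does not depend on it. Obtain $\ell'_g$ by substituting one fixed assignment of the block into $\prod_{f\in g}\ell_f$.

By uniform continuity, choose $\delta\in(0,1)$ so that moving $A$ by $\delta$ changes $\Psi$ by at most $\eta\|L\|_1/2$. Choose an integer $K$ with $e^{-K}\le\delta/2$. Round each $[-\ln a_f]$ to a vector $y_f$ on a grid of inverse polynomial mesh, so that $A$ is always within $\delta$ of $e^{-[\sum_fy_f]}$.

For each assignment of $\partial g$, let $\mathcal A_g$ be the set of values of $[\sum_{f\in g}y_f]$ as $\mathbf B_g$ varies. It has polynomial size because $k$ is constant. We compute it by variable elimination, using truncated Minkowski sums for combination and unions for elimination. Set
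$$a'_g=e^{-\sigma(\mathcal A_g)}.\tag{7}$$

To define the decoder, consider the vectors $e^{-\sum_i\sigma(\mathcal A_i)}$ of all finite families. Choose finitely many of them, $s_1,s_2,\dots$, that form a $\delta'/2$-net, and let $\mathcal Z_t$ be the truncated Minkowski sum of a family giving $s_t$. Take continuous functions $\chi_t\ge0$ that vanish at distance $\delta'$ or more from $s_t$ and sum to one within distance $\delta'/2$ of the net. Put
$$\Psi'(c,L,A')=\sum_t\chi_t(A')\max_{y\in\mathcal Z_t}\Psi(c,L,e^{-y}).$$
This is a decoder, and it does not depend on the tables.

Whenever $\chi_t(A')>0$, Lemma 5 puts $\mathcal Z_t$ within $\delta$ of $[\sum_g\mathcal A_g]$. This replacement and the rounding each cost at most $\eta\|L\|_1/2$. The old error passes through the maximum because $L$ does not depend on the block. □

### Message Passing

**Algorithm 1** Hölder Message Passing

```
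Form the initial message with the decoder in Eq. (4)
for each block, from the last to the first, do
    if the block lies in C then
        sum or maximize the decoder over the block
    else if it is a chance block then
        update the tables by Eq. (5)
    else
        update the tables by Eq. (7)
return the decoded value plus and minus ε/2
```

*Proof of Theorem 3.* For fixed $\kappa,T,\eta$, there are finitely many ways to distribute the cutset domains among the blocks. So only finitely many decoders arise, and they are constants of the algorithm. To evaluate one, we use a fixed rational polynomial approximation on the simplex times the cube.

Likelihoods are kept as exact rationals of polynomial length. Features need only inverse polynomial precision, because decoders are uniformly continuous and $|\prod a_f-\prod\tilde a_f|\le\sum|a_f-\tilde a_f|$ on $[0,1]$. Eq. (5) can be evaluated to this precision in polynomial time, since it involves no subtraction. We allow error $\eta$ per step, including rounding.

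There are at most $2T+2$ approximate steps, counting initialization. Maximizing over a cutset block preserves the error, and summing over one multiplies it by the number of its values. Every message therefore has error at most $\eta^*=(2T+2)\kappa\eta$. At the end, $L_\theta=1$ for all $\theta$, so the decoded value is within $\kappa\eta^*$ of the MEU.

For the strategy, at each decision block choose a near maximizer of the message from which that block was eliminated. A cutset block is enumerated. For any other block, compute $[\sum_g\mathcal A_g]$ with a witness assignment for each point, and evaluate the decoder at these points. The loss in $Q$ at a history is $O(\eta^*)\|L\|_1$.

By telescoping Eq. (1), the total loss is the sum of these losses over all decision blocks and all histories consistent with the strategy. At a given block, for fixed $\theta$ and fixed values of the cutset's chance variables, $L_\theta$ sums to one over these histories. So the total loss is $O(T\kappa^2\eta^*)$. A sufficiently small $\eta$ gives both claims. □

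### Necessity of the Restrictions

Theorem 1 shows that the bound on $w$ cannot be replaced by a bound on treewidth. The other three restrictions are also needed.

**Theorem 4.** *Consider approximating the MEU within $\varepsilon$, given a $(\kappa,w)$-cutset.*

1. *For $\kappa=2$, $w=1$, and $T=2$, the problem is NP-hard for inverse polynomial $\varepsilon$.*
2. *For $w=1$, $T=2$, and some constant $\varepsilon$, it is NP-hard when $\kappa$ may be polynomial.*
3. *For $w=3$ and some constants $\kappa,\varepsilon$, it has no polynomial-time algorithm for unbounded $T$, assuming ETH.*

*Proof.* Part 1 is Proposition 1 with $\mathbf C=\{H\}$.

For part 2, we use a random clause as in Park and Darwiche (2004). The cutset consists of a uniform clause and a uniform secret bit, both hidden. The DM chooses an assignment $x$. Observation $i$ shows the secret if $x_i$ satisfies the clause, and is blank otherwise. The DM then guesses the secret. The MEU is $1/2+\max_xF(x)/(2m)$. It is NP-hard to distinguish $\max F=m$ from $\max F\le0.9m$ (Håstad 2001).

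For part 3, a *free game* is an explicitly listed function $V\in[0,1]$ with value
$$\omega=\max_{x,x'}\ \mathbb E_{i,j}\,V(i,x_i,j,x'_j),$$
where the questions $i,j$ are independent and uniform. Under ETH, there is a constant additive accuracy to which $\omega$ cannot be computed in polynomial time (Aaronson, Impagliazzo, and Moshkovitz 2014).

Give each side of the game three hidden secrets $H_1,H_2,H_3$, independent and uniform on $q$ values. These six variables form the cutset. The DM first chooses all answers $x,x'$. On a side with $m$ questions, each question is then flagged independently with probability $\lambda/m$.

Each side has one time slot for each question–answer pair. A slot is *live* if its question is flagged and its answer was chosen. Each side also has a register, represented by an observed chain, that starts empty. The sides are played in turn, and each slot has four steps:

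1. The DM sees $H_1$ if the slot is live.
2. If the register is empty, the DM may store the current slot and a guess of $H_1$.
3. The DM sees $H_2$ if the register is nonempty.
4. The DM guesses $H_2$, and sees $H_3$ if the guess is right and the slot is live.

At the very end, the DM guesses $H_3$ for both sides. A side *passes* if its stored guess and its final guess are right. The utility is $V$ at the two stored slots if both sides pass, and zero otherwise.

After deleting the secrets, elimination in reverse time has width at most three. Steps 1 and 4 involve only one answer, its flag, and a guess. A register involves its predecessor, a write decision, and the last register of the first side. The utility has four arguments.

Suppose a side has exactly one live slot. The DM can then pass with certainty while storing that slot. If a side has at most one live slot, the probability of passing with a slot that is not live is at most $3/q$. Indeed, writing before any live slot requires a blind guess of $H_1$. Writing after the live slot requires a blind guess of $H_2$ at that slot, or of $H_3$ at the end.

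Let $p\ge\lambda^2(1-\lambda)^2$ be the probability that each side has exactly one live slot. Given this event, the two questions are independent and uniform. The probability that both sides have a live slot and one has several is at most $\lambda^3$. Hence
$$p\,\omega\le\mathrm{MEU}\le p\,\omega+\lambda^3+6/q .$$
Choose a small constant $\lambda$, then a large $q$ and a small $\varepsilon$. Dividing an estimate of the MEU by $p$ gives $\omega$ to any prescribed constant accuracy. □

## Conclusion

Bounded treewidth and small domains give approximation schemes for MMAP and LIMIDs, but they give no guarantee for IDs with perfect recall. A single binary decision can couple all earlier choices, and independent submodels can amplify this coupling. For a fixed horizon, arbitrarily tight bounds are available when the large constrained width is caused by a small cutset.

The constants in our scheme come from compactness arguments, so it establishes polynomial-time approximability without being a practical algorithm. Two questions remain open: whether bounded height allows a quasi-polynomial scheme, and whether the horizon restriction can be removed when the cutset leaves components of bounded size and bounded domains.
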